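\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\states}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ADAPT}{\textsf{ADAPT}\xspace}
\newcommand{\NONADAPT}{\textsf{NONADAPT}\xspace}

\title{Discrete Stochastic Submodular Maximization:\\ Adaptivity Gaps Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptivity gap of stochastic monotone submodular maximization under
state-independent constraints. Hellerstein, Kletenik and Lin bounded it by
$\frac1\tau$ for binary states, where $\tau$ is the smallest state probability.
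Bradac, Singla and Zuzic later proved a bound of $2$. We show that the worst-case
gap is exactly $2-\tau$, for every $\tau$ and every number of states. For uniformly
random bits it is therefore $\frac32$. We also go below $2$ with no assumption on
$\tau$, in a setting that contains both earlier ones. If at most $d$ items can be
tested, the worst-case gap is $2-\Theta(\frac1d)$. Under a knapsack constraint with
arbitrary costs, it lies between $1.588$ and $2-10^{-5}$. Thus the knapsack gap is
strictly larger than the matroid gap $\frac{e}{e-1}$, and strictly smaller than the
gap for general constraints.
\end{abstract}

\section{Introduction}

We study how much is gained by adaptivity when a submodular function of random
items is maximized under constraints. Each item has an independent random state,
which is revealed when the item is tested. The utility obtained is a function of
the tested items and their states. An adaptive solution is a decision tree, while a
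non-adaptive solution, or chain, fixes its items in advance. The adaptivity gap
compares the expected utility of the best tree with that of the best chain.

Hellerstein, Kletenik and Lin~\cite{HKL} proved that for binary states and any
state-independent constraint, the gap is at most $\frac1\tau$, where $\tau$ is the
smallest probability of a state. Bradac, Singla and Zuzic~\cite{BSZ} proved a bound
of $2$ for utilities given by a submodular function on item-state pairs, and showed
that it is approached as $\tau\to0$. These results do not determine the gap for any
fixed $\tau>0$. For uniformly random bits, both give $2$.

Our main theorem is that the gap is at most $2-\tau$. It holds for the full class of
utility functions of~\cite{HKL}, with any number of states. For every $\tau>0$ this
bound is smaller than both $\frac1\tau$ and $2$, and it is tight. The proof follows a
random root-leaf path and replaces the states on it, one at a time, by independent
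copies.

As $\tau\to0$ this improvement vanishes, so we prove a second estimate that does not
involve $\tau$. It says that the factor $2$ can be approached only if each single
test contributes little. It is strongest for binary states and for the utilities
of~\cite{BSZ}, and we quote its consequences for these two cases. The first is that
with at most $d$ tests the gap is at most $2-\frac1{4d+2}$. The order $\frac1d$ of
the correction is optimal.

Finally, we turn to a knapsack constraint, the application emphasized
in~\cite{HKL}. To our knowledge, the best bounds on its worst-case gap were
$\frac e{e-1}\approx1.582$ and $2$. We show that neither is the answer: the gap is at
least $1.588$ and at most $2-\frac1{80000}$. The upper bound combines items from two
independent root-leaf paths, and places no restriction on the costs. We have not
optimized these two constants, and the exact knapsack gap remains open.

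\section{Preliminaries and Definitions}

We use the model of~\cite{HKL}. The items are $N=\{1,\dots,n\}$ and the states are
$\states=\{0,\dots,\ell-1\}$, with $\ell\ge2$. Item $i$ is in state $s$ with
probability $p_{i,s}$, independently of the other items, and
$\tau=\min_{i,s}p_{i,s}\ge0$.

A \emph{partial assignment} $b$ gives each item a state or the symbol $*$
(untested). We obtain $b_{i\gets s}$ from $b$ by setting entry $i$ to $s$. For a full
assignment $a$ and $S\subseteq N$, the partial assignment $a_S$ agrees with $a$ on
$S$ and is $*$ elsewhere. If $b$ and $b'$ assign states to disjoint sets of items,
$b\cup b'$ denotes their combination.

A \emph{utility function} $g$ maps partial assignments to nonnegative reals. For
$b_i=*$, put
\[ \Delta_i(s\mid b)=g(b_{i\gets s})-g(b). \]
Throughout, $g$ is \emph{monotone}, meaning $\Delta_i(s\mid b)\ge0$, and
\emph{submodular}, meaning $\Delta_i(s\mid b')\le\Delta_i(s\mid b)$ whenever $b'$
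extends $b$ and $b'_i=*$. We assume $g(*,\dots,*)=0$, since subtracting this value
from $g$ cannot decrease the gap.

We call $g$ \emph{extendable} if $g(b)=f(\{(i,b_i):b_i\ne*\})$ for a monotone
submodular set function $f$ on $N\times\states$. These are the utilities
of~\cite{BSZ}. They include weighted coverage, where each item covers a set that
depends on its state, and $g$ is the total weight covered. Define
\[ r=\begin{cases}2&\text{if $g$ is extendable,}\\ \ell&\text{otherwise.}\end{cases} \]
So $r=2$ both in the binary setting of the theorem of~\cite{HKL} and in the setting
of~\cite{BSZ}.

A \emph{state-independent constraint} is a prefix-closed family of sequences of
distinct items, called feasible sequences. A decision tree is feasible if the items
on each root-leaf path form a feasible sequence. A \emph{knapsack constraint} has
costs $c_i\ge0$ and a budget $B$, and allows the sets $S$ with
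$c(S)=\sum_{i\in S}c_i\le B$, in any order.

Let $X$ and $Y$ be independent full assignments drawn from the product
distribution. The expected utility of the chain that tests $S$ is
\[ G(S)=\E[g(Y_S)]. \]
This is a monotone submodular set function with $G(\varnothing)=0$. We write \ADAPT
and \NONADAPT for the largest expected utilities of a feasible tree and a feasible
chain. The \emph{adaptivity gap} is $\ADAPT/\NONADAPT$. We also write
$x^+=\max\{x,0\}$.

\section{Related Work}

For a matroid constraint, Asadpour and Nazerzadeh proved a gap of $\frac e{e-1}$,
and showed that it is tight for coverage under a cardinality constraint~\cite{AN}.
Qiu and Singla extended the upper bound to set systems that admit a suitable
negatively dependent rounding~\cite{QS}.

For general constraints, the bound $\frac1\tau$ of~\cite{HKL} comes from collapsing
the tree from the leaves upward. Gupta, Nagarajan and Singla instead sampled a random
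root-leaf path~\cite{GNS16}, and obtained a gap of $3$ for items that are either
active or worthless~\cite{GNS17}. Bradac, Singla and Zuzic analyzed the same random
path to obtain the bound $2$ for extendable utilities~\cite{BSZ}. Theirs is the
closest work to ours. Later papers treat dependent items~\cite{Tang} and objectives
that are not submodular~\cite{LLZ,RS}.

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & State-Independent & At Most $d$ Tests & Knapsack\\\hline
Earlier upper bounds &
\multicolumn{3}{c|}{$\frac1\tau$ for binary states~\cite{HKL};\quad
$2$ for extendable $g$~\cite{BSZ}}\\\hline
Upper bound & $\boldsymbol{2-\tau}$ & $\boldsymbol{2-\frac1{2rd+2}}$ &
$\boldsymbol{2-\frac1{40000r}}$\\\hline
Lower bound & $2-\tau$~\cite{BSZ} & $\boldsymbol{2-\frac4{d+1}}$ &
$\frac e{e-1}$~\cite{AN},\ $\mathbf{1.588}$\\\hline
\end{tabular}}
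\caption{Bounds on the worst-case adaptivity gap}
\label{tbl}
\end{table}

Table~\ref{tbl} lists the bounds, with the new ones in bold. The lower bound $2-\tau$
is the value of the example in~\cite{BSZ}, which was used there in the limit
$\tau\to0$. Our main theorem shows that this example is extremal for every $\tau$.

We use several existing ideas. The random path is from~\cite{GNS16}. Changing a
benchmark solution one coordinate at a time is familiar from the analysis of greedy
algorithms, in particular that of Ward and \v Zivn\'y for $k$-submodular
functions~\cite{WZ}. Lemma~\ref{lem:mix} is a two-step analogue of the continuous
arguments in~\cite{AN,CCPV}, and we round fractional solutions by the pipage method
of Ageev and Sviridenko~\cite{AS}. The examples in the appendix build on those
of~\cite{BSZ} and~\cite{AN}.

\section{The Exact Gap for State-Independent Constraints}\label{sec:main}

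In this section we determine the worst-case gap as a function of $\tau$. Given a
decision tree $T$, let $i_1,\dots,i_k$ be the items it tests on the assignment $X$,
and let $P=\{i_1,\dots,i_k\}$. Both $k$ and $P$ are random. The expected utility of
$T$ is $U=\E[g(X_P)]$.

\begin{theorem}\label{thm:main}
Every decision tree satisfies $U\le(2-\tau)\E[G(P)]$. Hence, for any number of states
and any state-independent constraint, the adaptivity gap is at most $2-\tau$.
\end{theorem}

The bound cannot be lowered for any value of $\tau$:

\begin{proposition}[essentially \cite{BSZ}]\label{prop:tau}
For every $\ell\ge2$ and $0<\tau\le\frac1\ell$, there are weighted coverage instances
with downward-closed constraints whose gaps tend to $2-\tau$.
\end{proposition}

The appendix gives the instances. We now prove the theorem, introducing notation that
is used again in later sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
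For $0\le t\le k$, let $P_t=\{i_1,\dots,i_t\}$ and
\[ h^t=Y_{P_t}\cup X_{P\setminus P_t}. \]
Then $h^0=X_P$ and $h^k=Y_P$. Since $Y$ is independent of $P$, we have
$\E[g(h^k)]=\E[G(P)]$.

Fix an internal node $v$ that $X$ reaches with positive probability. Let $i$ be its
item, let $A$ be the set of items above it, and let $t=|A|+1$. Write $\E_v$ for
expectation conditioned on $X$ reaching $v$. This event depends only on $X_A$. Put
\[ b=Y_A,\qquad Z=X_{P\setminus P_t}, \]
so that $Z$ records the outcomes of the tests below $v$. Both $h^{t-1}$ and $h^t$
extend $b\cup Z$ by a state for $i$, namely $X_i$ and $Y_i$ respectively. Define
\[ \mu_v=G(A\cup\{i\})-G(A),\qquad \lambda_v=\E_v[g(h^{t-1})-g(h^t)]. \]
We write $\sum_v$ for a sum over the internal nodes visited by $X$. Telescoping gives
\begin{equation}\label{eq:tele}
G(P)=\sum_v\mu_v,\qquad U=\E[G(P)]+\E\Big[\sum_v\lambda_v\Big].
\end{equation}

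It remains to compare $\lambda_v$ with $\mu_v$. For each state $s$ with
$p_s:=p_{i,s}>0$, set
\[ m_s=\E[\Delta_i(s\mid b)],\qquad
\alpha_s=\E_v[\Delta_i(s\mid b\cup Z)\mid X_i=s],\qquad
\beta_s=\E_v[\Delta_i(s\mid b\cup Z)]. \]
Under the conditioning, $X_i$ keeps its original distribution, and $Y_i$ is
independent of $(b,Z)$. Therefore
\begin{equation}\label{eq:mulambda}
\mu_v=\sum_sp_sm_s,\qquad\lambda_v=\sum_sp_s(\alpha_s-\beta_s).
\end{equation}
Since $b$ is independent of $X$, submodularity gives $\alpha_s\le m_s$. By
monotonicity, $\Delta_i(s\mid b\cup Z)$ is nonnegative, so restricting its expectation
to the event $X_i=s$ gives $\beta_s\ge p_s\alpha_s$. Thus
\begin{equation}\label{eq:state}
\alpha_s-\beta_s\le(1-p_s)m_s.
\end{equation}
It follows that $\lambda_v\le(1-\tau)\mu_v$, and \eqref{eq:tele} yields
$U\le(2-\tau)\E[G(P)]$. If $T$ is feasible, then each of its root-leaf paths is a
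feasible chain, so $G(P)\le\NONADAPT$.
\end{proof}

\section{The Gap for a Bounded Number of Tests}

In this section we bound the gap without reference to $\tau$, when the number of
tests is limited. The constraint is otherwise arbitrary.

\begin{theorem}\label{thm:depth}
If a state-independent constraint allows at most $d\ge1$ tests, then the adaptivity
gap is at most $2-\frac1{2rd+2}$.
\end{theorem}

For fixed $r$, the dependence on $d$ is of the right order:

\begin{proposition}\label{prop:depth}
For every $d\ge1$, there is a weighted coverage instance with binary states and at most
$d$ tests whose gap is at least $2-\frac4{d+1}$.
\end{proposition}

This instance is also in the appendix. The theorem rests on the following lemma,
which shows that a node with large $\lambda_v$ has slack in the inequality
$\lambda_v\le\mu_v$.

\begin{lemma}\label{lem:quad}
Suppose $T$ is feasible and $\NONADAPT=1$. Then every internal node $v$ reached with
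positive probability satisfies
\[ \mu_v-\lambda_v^+\ \ge\ \frac{(\lambda_v^+)^2}{2r}. \]
\end{lemma}

\begin{proof}
We keep the notation of the previous proof. Since $\mu_v\ge0$, we may assume
$\lambda_v>0$.

Every root-leaf path of a subtree of $T$ is contained in a feasible path. By
Theorem~\ref{thm:main}, each subtree, viewed as a decision tree by itself, therefore
has expected utility at most $2$. Given that $X$ reaches a particular child of $v$,
the assignment $Z$ is the outcome of running that child's subtree on fresh states. So
by submodularity,
\begin{equation}\label{eq:W}
\E_v[g(b\cup Z)-g(b)]\le\E_v[g(Z)]\le2.
\end{equation}
There are two bounds to prove: (i) the bound with $r=\ell$ for arbitrary $g$, and
(ii) the bound with $r=2$ for extendable $g$.

For (i), monotonicity gives
$\Delta_i(s\mid b\cup Z)\ge\Delta_i(s\mid b)-[g(b\cup Z)-g(b)]$. By \eqref{eq:W},
$\beta_s\ge m_s-2\ge\alpha_s-2$. Put $\eta_s=(\alpha_s-\beta_s)^+$. Then
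$\eta_s\le2$, and $\eta_s\le(1-p_s)m_s$ by \eqref{eq:state}. Also
$\lambda_v\le\sum_sp_s\eta_s$ by \eqref{eq:mulambda}. Hence
\[ \mu_v-\lambda_v\ge\sum_sp_s(m_s-\eta_s)\ge\sum_sp_s^2m_s
\ge\frac12\sum_s(p_s\eta_s)^2\ge\frac{\lambda_v^2}{2\ell}, \]
where the third inequality uses $m_s\ge\eta_s\ge\eta_s^2/2$, and the last is
Cauchy--Schwarz.

For (ii), let $f$ extend $g$, and identify partial assignments with sets of
item-state pairs. Put $\alpha=\sum_sp_s\alpha_s$ and $\beta=\sum_sp_s\beta_s$. Then
$\lambda_v=\alpha-\beta$ and $\alpha\le\mu_v$, so it suffices to show
$\beta\ge\lambda_v^2/4$.

Draw states $s_1,s_2,\dots$ from the distribution of item $i$, independently of each
other and of $X$ and $Y$. Let $R_j=\{(i,s_1),\dots,(i,s_j)\}$, with
$R_0=\varnothing$, and let
\[ \rho_j=\E[f(b\cup R_{j+1})-f(b\cup R_j)]. \]
Each pair $(i,s_j)$ has expected marginal value $\beta$ with respect to $b\cup Z$, so
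\begin{equation}\label{eq:copies}
\E_v[f(b\cup Z\cup R_j)]\le\E_v[f(b\cup Z)]+j\beta.
\end{equation}
The state $X_i$ is independent of $(b,R_j)$, so the pair $(i,X_i)$ has expected
marginal value $\rho_j$ with respect to $b\cup R_j$. Monotonicity and submodularity
now give
\[ \E_v[f(b\cup Z)]+\alpha
\le\E_v[f(b\cup Z\cup R_j\cup\{(i,X_i)\})]
\le\E_v[f(b\cup Z\cup R_j)]+\rho_j. \]
By \eqref{eq:copies}, $\alpha\le j\beta+\rho_j$. Moreover, for each integer $M\ge1$,
monotonicity, \eqref{eq:copies} and \eqref{eq:W} give
\[ \sum_{j=0}^{M-1}\rho_j=\E[f(b\cup R_M)-f(b)]\le2+M\beta. \]
Summing $\alpha\le j\beta+\rho_j$ over $0\le j<M$, we obtain
\[ M\lambda_v-\frac{M(M-1)}2\,\beta\le2. \]
As this holds for all $M$, we have $\beta>0$. Take $M=\lceil\lambda_v/\beta\rceil$.
Then $(M-1)\beta<\lambda_v$, so the left side is at least
$M\lambda_v/2\ge\lambda_v^2/(2\beta)$. Thus $\beta\ge\lambda_v^2/4$.
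\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
If $\NONADAPT=0$, then $\ADAPT=0$ by Theorem~\ref{thm:main}. Otherwise scale $g$ so
that $\NONADAPT=1$. Let $T$ be an optimal tree and let
$\Lambda=\E[\sum_v\lambda_v^+]$. A path has at most $d$ internal nodes. By
\eqref{eq:tele}, Lemma~\ref{lem:quad}, and the Cauchy--Schwarz and Jensen
inequalities,
\[ 1\ge\E\Big[\sum_v\mu_v\Big]\ge\Lambda+\frac{\Lambda^2}{2rd}
\ge\Lambda+\frac{2\Lambda-1}{2rd}. \]
So $\Lambda\le1-\frac1{2rd+2}$, and $U\le1+\Lambda$ by \eqref{eq:tele}.
\end{proof}

\section{Gaps for a Knapsack Constraint}

In this section we show that the gap for a knapsack constraint is bounded away from
$2$, whatever the probabilities, the costs and the number of tests.

\begin{theorem}\label{thm:knap}
For a knapsack constraint, the adaptivity gap is at most $2-\frac1{40000r}$. In
particular, it is less than $2-10^{-5}$ for binary states, and for extendable
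utilities with any number of states.
\end{theorem}

One might expect the matroid bound $\frac e{e-1}<1.582$ to hold here as well. An
example in the appendix shows that it does not:

\begin{proposition}\label{prop:knap}
There is a weighted coverage instance with binary states and a knapsack constraint
whose gap exceeds $1.588$.
\end{proposition}

To prove Theorem~\ref{thm:knap}, we first show that the average of two random paths
is a fractional solution worth at least $\frac59U$. We then show that it can be
rounded with little loss, unless one of the paths has low value or relies heavily on
a single item. In both of these cases the analysis of Section~\ref{sec:main} has
slack.

Let $H$ be a monotone submodular set function on $N$ with $H(\varnothing)=0$. Its
\emph{multilinear extension} $F_H(y)$, for $y\in[0,1]^n$, is the expected value of
$H$ on a set that contains each item $j$ independently with probability $y_j$. It
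satisfies $\partial_jF_H\ge0$, $\partial_j^2F_H=0$ and
$\partial_i\partial_jF_H\le0$~\cite{CCPV}. We need two standard consequences.
\begin{itemize}
\item[(a)] $F_H(ty)\ge tF_H(y)$ for $0\le t\le1$.
\item[(b)] There are subsets $S,S'$ of the support of $y$ with $c(S)\le c\cdot y$,
$|S'|\le1$ and $F_H(y)\le H(S\cup S')$.
\end{itemize}
Fact (a) holds because $F_H$ is concave along nonnegative directions. For (b), first
raise the positive coordinates of cost zero to $1$. While two coordinates are
fractional, vary them with $c\cdot y$ held fixed. Along this segment $F_H$ is convex,
so one endpoint is at least as good and has fewer fractional coordinates. At the end,
let $S$ be the coordinates equal to $1$, and let $S'$ hold the fractional one, if
there is one.

We write $F=F_G$, and $\one_S$ for the indicator vector of $S$.

\begin{lemma}\label{lem:mix}
Let $P$ and $P'$ be the item sets of two independent random paths of a tree with
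expected utility $U$. Then $\E[F(\frac12\one_P+\frac12\one_{P'})]\ge\frac59U$.
\end{lemma}

\begin{proof}
We show that every fixed $y\in[0,\frac12]^n$ satisfies
\begin{equation}\label{eq:step}
3\E[F(y+\tfrac12\one_P)]\ge U+2F(y).
\end{equation}
Taking $y=0$ gives $\E[F(\frac12\one_{P'})]\ge U/3$. Taking $y=\frac12\one_{P'}$ and
averaging over $P'$ then proves the lemma.

Let $\theta_1,\dots,\theta_n$ be uniform on $[0,1]$, independent of each other and of
$X$ and $Y$. For $0\le t\le k$, put $y^t=y+\frac12\one_{P_t}$ and
$Q_t=\{j:\theta_j<y^t_j\}$. This time we interpolate with
\[ \tilde h^t=Y_{Q_t\cap P_t}\cup X_{(Q_t\cup P)\setminus P_t}. \]
Since $\tilde h^0$ extends $X_P$, we have $\E[g(\tilde h^0)]\ge U$. The assignment
$\tilde h^k$ gives states to exactly the items of $Q_k$, taking them from $Y$ inside
$P$ and from $X$ outside $P$. Conditioned on the leaf reached, these states still have
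the product distribution and are independent of $Q_k$. Hence
$\E[g(\tilde h^k)]=\E[F(y^k)]$.

Now condition on $X$ reaching a node $v$ that makes the $t$-th test, of item $i$. The
assignments $\tilde h^{t-1}$ and $\tilde h^t$ agree except possibly at $i$, where the
first has state $X_i$. Let $\tilde b$ be the restriction of $\tilde h^{t-1}$ to
$Q_{t-1}\setminus\{i\}$. Monotonicity and submodularity give
\[ g(\tilde h^{t-1})-g(\tilde h^t)\le\Delta_i(X_i\mid\tilde b). \]
The states in $\tilde b$ come from $Y$ inside $P_{t-1}$ and from $X$ outside $P_t$,
regardless of which items are tested later. The conditioning involves only
$X_{P_{t-1}}$. So these states, together with $X_i$, have the product distribution and
are independent of $Q_{t-1}$. Therefore
\[ \E_v[\Delta_i(X_i\mid\tilde b)]
=\E_v[G(Q_{t-1}\cup\{i\})-G(Q_{t-1}\setminus\{i\})]
=\partial_iF(y^{t-1})=2\big(F(y^t)-F(y^{t-1})\big). \]
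Summing over the nodes, weighted by the probabilities of reaching them, gives
\[ U\le\E[F(y^k)]+2\E[F(y^k)-F(y)], \]
which is \eqref{eq:step}.
\end{proof}

Define $\phi(x)=\frac{x^2}{1+x}$ for $x\ge0$, and $\phi(x)=0$ for $x<0$. This function
is convex and nondecreasing.

\begin{lemma}\label{lem:round}
Suppose $B=1$ and $\NONADAPT=1$. Let $P,P'$ be feasible sets, and let $z\ge0$ be such
that deleting any one item from $P$, or from $P'$, leaves a set with $G$-value at least
$1-z$. Then
\[ \phi\big(F(\tfrac12\one_P+\tfrac12\one_{P'})-1\big)\le z. \]
\end{lemma}

\begin{proof}
Let $y=\frac12\one_P+\frac12\one_{P'}$, so that $c\cdot y\le1$, and write $F(y)=1+x$.
We may assume $x>0$. Also $x\le1$, because $F(y)\le G(P\cup P')\le2$. Let $i$ be a
most expensive item of $P\cup P'$, and let $\delta=c_i\le1$. By symmetry, assume
$i\in P$.

We first show that $i$ is expensive. Fact (b), applied to $(1-\delta)y$, gives a set
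$S\cup S'$ of cost at most $1$. With (a), this shows $(1-\delta)(1+x)\le1$. So
$\delta\ge\gamma$, where $\gamma=\frac x{1+x}\le\frac12$.

Next we use the room made by deleting $i$. Let $H(S)=G(P\cup S)-G(P)$. If
$c(S)\le\delta$, then $(P\setminus\{i\})\cup S$ is feasible, and so
\[ H(S)\le G((P\setminus\{i\})\cup S)-G(P\setminus\{i\})\le z. \]
The vector $\gamma\one_{P'}$ has cost at most $\delta$, as does each item of $P'$.
Hence (b) gives $F_H(\gamma\one_{P'})\le H(S)+H(S')\le2z$, and (a) gives
$F_H(\frac12\one_{P'})\le z/\gamma$. Raising the coordinates of $y$ in $P$ to $1$, we
find
\[ 1+x=F(y)\le G(P)+F_H(\tfrac12\one_{P'})\le1+\frac z\gamma. \]
Thus $z\ge x\gamma=\phi(x)$.
\end{proof}

Together with Lemma~\ref{lem:quad}, these two lemmas give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:knap}]
If $B=0$, the chain that tests all items of cost zero is optimal. The case
$\NONADAPT=0$ is covered by Theorem~\ref{thm:main}. So we may scale to $B=1$ and
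$\NONADAPT=1$. Let $\eps=\frac1{40000r}$, and suppose that some feasible tree has
$U>2-\eps$.

For its random path, define the nonnegative quantities
\[ u=1-G(P),\qquad D=\sum_v(\mu_v-\lambda_v^+). \]
By \eqref{eq:tele}, $U\le2\E[G(P)]-\E[D]$. Therefore
\begin{equation}\label{eq:slack}
\E[2u+D]<\eps.
\end{equation}
By Lemma~\ref{lem:quad}, each node $v$ on the path has $\lambda_v^+\le\sqrt{2rD}$, and
hence $\mu_v\le D+\sqrt{2rD}$. If $v$ tests item $i$, submodularity of $G$ gives
\[ G(P\setminus\{i\})\ge G(P)-\mu_v\ge1-u-D-\sqrt{2rD}. \]

Let $P',u',D'$ belong to an independent random path. Lemma~\ref{lem:round} applies
with
\[ z=u+D+u'+D'+\sqrt{2r(D+D')}. \]
By \eqref{eq:slack} and the concavity of the square root,
\[ \E[z]\le2\eps+2\sqrt{r\eps}=2\eps+0.01<0.0101. \]
On the other hand, Lemma~\ref{lem:round}, Jensen's inequality and
Lemma~\ref{lem:mix} give
\[ \E[z]\ge\phi\big(\tfrac59U-1\big)\ge\phi(0.11)>0.0109. \]
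This is a contradiction.
\end{proof}

\appendix
\section{Appendix: Proofs of Propositions~\ref{prop:tau}, \ref{prop:depth}
and~\ref{prop:knap}}

The first example proves Propositions~\ref{prop:tau} and~\ref{prop:depth}. It is a
finite version of the construction in~\cite{BSZ}, in which we let the success
probability change from step to step.

\begin{example}
Fix $q_1,\dots,q_d\in(0,1]$. Put $w_1=1$ and $w_{t+1}=(1-q_t)w_t$. There are elements
$e_1,\dots,e_d$ of weights $w_1,\dots,w_d$, and an item $(j,t)$ for each
$1\le j\le t\le d$. This item is in state $1$ with probability $q_t$, in which case it
covers $e_j$. In any other state it covers nothing.

A \emph{track} is a set $\{(j_1,1),\dots,(j_d,d)\}$ with $j_1=1$ and
$j_{t+1}\in\{j_t,t+1\}$. The feasible sets are the subsets of tracks. A track divides
$\{1,\dots,d\}$ into intervals, on each of which $j_t$ equals the left endpoint. An
interval $[j,t]$ contributes expected utility $w_j-w_{t+1}$. These terms telescope, so
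$\NONADAPT=1-w_{d+1}\le1$.

Consider the tree that sets $j_{t+1}=t+1$ exactly when test $t$ finds state $1$. Its
current target $e_{j_t}$ is always uncovered. The expected weight $M_t=\E[w_{j_t}]$
satisfies $M_1=1$ and $M_{t+1}=(1-q_t)M_t+q_tw_{t+1}$. By induction,
$M_t=w_t(1+\sum_{j<t}q_j)$. Using $q_tw_t=w_t-w_{t+1}$, we get
\[ \ADAPT\ge\sum_{t=1}^dq_tM_t=1-w_{d+1}+\sum_{t=1}^dq_t(w_{t+1}-w_{d+1}). \]

For Proposition~\ref{prop:tau}, take $q_t=\tau$, and give each other state probability
$\frac{1-\tau}{\ell-1}\ge\tau$. As $d\to\infty$, the right side tends to
$1+\sum_{t\ge1}\tau(1-\tau)^t=2-\tau$.

For Proposition~\ref{prop:depth}, take binary states and $q_t=\frac2{d-t+2}$. Then
$w_t=\frac{(d-t+1)(d-t+2)}{d(d+1)}$, so $w_{d+1}=0$ and
$q_t^2w_t\le\frac4{d(d+1)}$. The right side equals
$2-\sum_tq_t^2w_t\ge2-\frac4{d+1}$. \qed
\end{example}

The second example proves Proposition~\ref{prop:knap}. Its small items form the
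$\frac e{e-1}$ example of~\cite{AN}. We add a way to cover everything early, and large
items that use the budget saved when this happens.

\begin{example}
Let $k,m$ be positive integers, and put $q=\frac1{5k}$, $x=1-q$ and $B=6km$. Let $V$
be a set of $m$ elements, each of weight $\frac1m$. Every item succeeds with
probability $q$ and fails otherwise. There are three kinds of items.
\begin{itemize}
\item For each $e\in V$, there are $B$ \emph{small} items of cost $1$. Each covers
$e$ if it succeeds, and nothing if it fails.
\item There are $k$ \emph{wide} items of cost $m$. Each covers $V$ if it succeeds,
and nothing if it fails.
\item For $1\le j\le k$, there is a \emph{large} item $L_j$ of cost $B-jm$. In both
states it covers an element of its own, of weight $x^j-x^{6k}$.
\end{itemize}

Take a set of small and wide items of total cost at most $jm$, and let $n_e$ be the
number of them that can cover $e$. Then $\sum_{e\in V}n_e\le jm$. By concavity, their
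expected utility is $\frac1m\sum_e(1-x^{n_e})\le1-x^j$. A feasible set contains at
most one large item. If it contains $L_j$, its expected utility is at most
$(1-x^j)+(x^j-x^{6k})$. If it contains none, we use the bound with $j=6k$. Thus
\[ \NONADAPT\le1-x^{6k}. \]

The adaptive solution tests wide items until one succeeds. If the $j$-th succeeds, it
then tests $L_j$. If all $k$ fail, it spends the remaining budget $5km$ on small items,
always for an uncovered element, and stops if $V$ becomes covered. In this case the
number of elements covered is distributed as $\min\{m,K\}$, where $K$ is binomial with
mean $m$ and variance at most $m$. Its expectation is at least $m-\sqrt m$. Hence
\begin{align*}
\ADAPT&\ge1-\frac1{\sqrt m}+\sum_{j=1}^kqx^{j-1}(x^j-x^{6k})\\
&=1-\frac1{\sqrt m}+\frac{x(1-x^{2k})}{1+x}-x^{6k}(1-x^k).
\end{align*}
As $k,m\to\infty$ we have $x\to1$ and $x^k\to e^{-1/5}$. The ratio of the two bounds
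tends to
\[ \frac{\frac32-\frac12e^{-2/5}-e^{-6/5}+e^{-7/5}}{1-e^{-6/5}}=1.5887\ldots, \]
so the gap exceeds $1.588$ for large $k$ and $m$. \qed
\end{example}

\end{document}
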